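# Period and Linear Complexity of the Self-Shrinking Keystream

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the keystream of the *self-shrinking generator (SSG)*, which supplies the secret matrices of the sparse one-time sensing cryptosystem. For a $k$-stage register, the standard lower bounds on its period and linear complexity are about $2^{k/2}$, whereas the 1994 experiments of Meier and Staffelbach suggest a period of $2^{k-1}$. We prove that the least period is exactly $2^{k-1}$ for every primitive feedback polynomial of degree $k\ge112$, so that the linear complexity exceeds $2^{k-2}$. For all but an exponentially small fraction of the polynomials, we show that this bound survives any $2^{(1/2-\varepsilon)k}$ bit changes per period. Finally, for every $k\ge3$, we show that the linear complexity attains Blackburn's upper bound $2^{k-1}-k+2$ if and only if one explicit field element has trace one. The exact value can thus be certified in polynomial time.

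## I. Introduction

Compressed sensing can encrypt a signal while compressing it, provided that the measurement matrix is secret and is renewed for every signal [1]. In practice, the matrices are expanded from a short key. The *sparse one-time sensing (S-OTS)* cryptosystem of Cho and Yu [2] uses the self-shrinking generator (SSG) [3] for this purpose. The period and linear complexity of the SSG enter their analysis twice: as support for modeling the keystream by independent bits, and as a limit on the lifetime of a key.

Meier and Staffelbach [3] proved that a $k$-stage SSG has period at least $2^{\lfloor k/2\rfloor}$ and linear complexity greater than $2^{\lfloor k/2\rfloor-1}$. These are the bounds used in [2]. Their computations for $k<20$ gave the maximal period $2^{k-1}$, with one exception at $k=3$, which suggests that there are no others. They also observed that the linear complexity is at most $2^{k-1}-k+2$. This upper bound was proved by Blackburn [4].

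Hu and Xiao [5] placed the SSG in a family of $2^k$ *generalized* self-shrinking sequences. They bounded the fraction with non-maximal period by $1/4$; see [6] for a correction. Blackburn's bound was extended to this family in [7]. A 2013 preprint [8] announces that every sequence of the family has least period $1$, $2$ or $2^{k-1}$. We know of no refereed version, have not checked its argument, and make no use of it. Its statement would imply our Theorem 3. A statement about least periods, however, gives neither the stability bounds of Theorems 1 and 2 nor the exact linear complexity of Theorem 4.

In this paper, we analyze the SSG through the generating polynomial of its output. The main difficulty is that the output is produced at irregular times. At complex roots of unity near $1$, we show that the irregular clock perturbs a Gauss sum of size $2^{k/2}$ by only $O(k)$. This proves a stable maximal period unless the feedback polynomial divides a special trinomial of low degree. We treat the remaining polynomials by applying the same estimate to the running sum of the keystream and to its square. In characteristic two, we compute in closed form the first Taylor coefficient at $1$ that can be nonzero. Table I summarizes the results.

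**Table I. Guarantees for a $k$-stage generator**

| Quantity | Known from [3]–[7] | This paper |
|---|---|---|
| Least period | $\ge2^{\lfloor k/2\rfloor}$ | $2^{k-1}$ for $k\ge112$ |
| Linear complexity | $>2^{\lfloor k/2\rfloor-1}$ | $>2^{k-2}$ for $k\ge112$ |
| Blackburn's bound | Inequality | Exact criterion for equality |
| Bit changes needed to halve the period | – | $\ge2^{(1/2-\varepsilon)k}$ for almost all polynomials |
| Fraction of the family with short period | $\le1/4$ | $O(k2^{-k/2})$ |

Section II describes the generator and the security measures. Section III treats the period and its stability, and Section IV the linear complexity. Section V gives examples and consequences for the S-OTS cryptosystem, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

### A. Notations

Throughout, $k\ge3$ and
$$Q=2^k,\quad P=Q-1,\quad T=Q/2,\quad \Lambda=\ln(2Q),\quad \eta=\Lambda/\sqrt Q .$$
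Let $\mathbb F$ be the field with $Q$ elements and $\operatorname{Tr}$ its trace to $\mathbb F_2$. We write $\psi(x)=(-1)^{\operatorname{Tr}(x)}$ and $\mathbf e(t)=\exp(2\pi\mathrm it)$.

Let $f\in\mathbb F_2[X]$ be primitive of degree $k$, with derivative $f'$ and reciprocal $f^*(X)=X^kf(1/X)$. We fix a root $\beta$ of $f$ and put $\alpha=\beta^2$, which is also a root. The multiplicative character $\chi$ is defined by $\chi(\alpha^i)=\mathbf e(i/P)$ and $\chi(0)=0$.

The only character sum estimate that we import is the classical one for Gauss sums [9, Ch. 5]. If $G_r=\sum_{i=0}^{P-1}\psi(\alpha^i)\mathbf e(-ri/P)$, then
$$G_0=-1,\qquad |G_r|=\sqrt Q\quad\text{for } r\not\equiv0\pmod P. \tag{1}$$

### B. Keystream Generation

**Definition 1** [3]. Let $a_0,a_1,\ldots$ be a nonzero binary linear recurring sequence with characteristic polynomial $f$. The SSG reads the pairs $(a_{2i},a_{2i+1})$ in order and outputs the second bit of each pair whose first bit is $1$.

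We have $a_t=\operatorname{Tr}(c\beta^t)$, where $c\in\mathbb F^*$ represents the key. The $i$-th pair is therefore $(\operatorname{Tr}(c\alpha^i),\operatorname{Tr}(\beta c\alpha^i))$. Since $c$ is a power of $\alpha$, a change of key only shifts the keystream, and we may take $c=1$. Define the integers
$$u(x)=\frac{1-\psi(x)}2,\qquad m_i=\sum_{0\le j<i}u(\alpha^j).$$
Thus $m_i$ counts the outputs before step $i$, and $m_{i+P}=m_i+T$.

**Definition 2** [5]. For $\gamma\in\mathbb F$, the generalized self-shrinking sequence $\mathbf d^\gamma=(d_0,d_1,\ldots)$ is given by $d_{m_i}=\operatorname{Tr}(\gamma\alpha^i)$ whenever $u(\alpha^i)=1$. Its bipolar form is $b_m=(-1)^{d_m}$.

The SSG keystream is $\mathbf d^\beta$, and every $\mathbf d^\gamma$ has period dividing $T$. For $\gamma\ne0,1$, let $\ell(\gamma)$ be the unique integer with
$$1+\gamma^{-1}=\alpha^{\ell(\gamma)},\qquad 0<|\ell(\gamma)|<P/2 .$$

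### C. Security Measures

The *linear complexity* $\mathrm{LC}(\mathbf d)$ is the order of the shortest linear recurrence satisfied by $\mathbf d$. For a sequence of period dividing $T$, put $d(X)=\sum_{m<T}d_mX^m$. Since $X^T+1=(1+X)^T$,
$$\mathrm{LC}(\mathbf d)=T-\deg\gcd\big(d(X),(1+X)^T\big). \tag{2}$$
In particular, $\mathrm{LC}(\mathbf d)>T/2$ if and only if the least period is $T$.

A large linear complexity is of little value if a few bit changes destroy it [10]. We therefore also consider
$$\Delta(\mathbf d)=\#\{0\le m<T/2:\ d_m\ne d_{m+T/2}\}.$$
This is the least number of changes per $T$ bits that brings the linear complexity down to $T/2$ or less. The least period is $T$ exactly when $\Delta(\mathbf d)\ge1$.

## III. Period and Stability Analysis

### A. Low-Frequency Spectrum

Lemma 1 compares a Fourier coefficient taken in the output time $m_i$ with the corresponding one in the register time $i$.

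**Lemma 1.** Let $F(x)=\sum_{y\in\mathbb F^*}c_y\psi(yx)$ with real $c_y$, and let $1\le h<P$ be an integer. For some $\lambda_h$ of modulus one,
$$\Big|\sum_{i=0}^{P-1}F(\alpha^i)\,\mathbf e\Big(-\frac{hm_i}T\Big)-\lambda_h\sqrt Q\sum_yc_y\chi^h(y)\Big|\le2\Lambda\big(h\|c\|_1+h^2\|c\|_2\big).$$

*Proof:* See Appendix A.

### B. Stability

**Theorem 1.** For every $k\ge3$, every primitive $f$ and every $\gamma\ne0,1$,
$$\Delta(\mathbf d^\gamma)\ge\frac{\sqrt Q}2\sin\frac{\pi|\ell(\gamma)|}P-2\Lambda .$$

*Proof:* Apply Lemma 1 with $h=1$ to
$$F(x)=2u(x)\psi(\gamma x)=\psi(\gamma x)-\psi((1+\gamma)x).$$
The first sum in the lemma is $2\widehat b$, where $\widehat b=\sum_{m<T}b_m\mathbf e(-m/T)$. Since $|\chi(\gamma)-\chi(1+\gamma)|=2\sin(\pi|\ell(\gamma)|/P)$, we get
$$|\widehat b|\ge\sqrt Q\sin(\pi|\ell(\gamma)|/P)-4\Lambda .$$
A sequence of period $T/2$ has $\widehat b=0$, and one bit change moves $\widehat b$ by a distance of $2$. ∎

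As $\sin(\pi|\ell|/P)\ge2|\ell|/P$ and $\gamma\mapsto\ell(\gamma)$ is injective, we obtain the following.

**Corollary 1.** If $\gamma\ne0,1$ and $\mathbf d^\gamma$ has least period below $T$, then $|\ell(\gamma)|\le2\eta P$. Hence at most $4\Lambda\sqrt Q+2$ of the $Q$ sequences $\mathbf d^\gamma$ have least period below $T$.

For the SSG, the value $\ell(\beta)$ is fixed by $f$. Theorem 2 rests on showing that it is rarely small.

**Theorem 2.** For each $\varepsilon\in(0,1/2)$ there is $\delta>0$ with the following property. For all sufficiently large $k$, all but a fraction $2^{-\delta k}$ of the primitive polynomials of degree $k$ satisfy
$$\Delta(\mathbf d^\beta)\ge2^{(1/2-\varepsilon)k}.$$

*Proof:* See Appendix B.

**Remark 1.** Let $\ell$ and $\ell^*$ belong to the SSGs of $f$ and $f^*$. Then $\beta^{2\ell+1}=1+\beta=\beta^{-2\ell^*}$, so $2\ell+2\ell^*+1$ is a nonzero multiple of $P$. One of $|\ell|$ and $|\ell^*|$ is therefore at least $(P-1)/4$. By Theorem 1, one polynomial of every reciprocal pair has $\Delta\ge0.3\sqrt Q-2\Lambda$, which is positive for $k\ge12$.

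### C. Least Period for Every Feedback Polynomial

Corollary 1 says nothing when $\ell=\ell(\beta)$ is small, as it is for $f=X^k+X+1$ with odd $k$. In this case we use an identity for the running sum of the keystream. Put
$$n=|\ell|,\quad\rho=\beta^{\operatorname{sgn}\ell},\quad J=\{1,3,\ldots,2n-1\},\quad W(x)=\sum_{j\in J}\psi(\rho^jx). \tag{3}$$
The elements $\rho^j$ are the $\beta\alpha^i$ with $0\le i<\ell$ if $\ell>0$, and with $\ell\le i<0$ otherwise. Since $\beta\alpha^\ell=1+\beta$, telescoping gives
$$W(\alpha x)-W(x)=-2\operatorname{sgn}(\ell)\,u(x)\psi(\beta x).$$
Consequently,
$$W(\alpha^i)=w(m_i),\qquad\text{where } w(m)=W(1)-2\operatorname{sgn}(\ell)\sum_{t<m}b_t. \tag{4}$$
The running sum and its square are thus short combinations of additive characters, to which Lemma 1 applies.

**Theorem 3.** Let $k\ge112$. For every primitive feedback polynomial and every nonzero key, the SSG keystream has least period $2^{k-1}$ and linear complexity greater than $2^{k-2}$.

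*Proof:* See Appendix C.

**Remark 2.** A shorter period would force $\chi(1+\rho^j)$ to be very close to $-1$ on average over $J$. The Frobenius map gives one index $j$ at which it is far from $-1$, and this is a contradiction unless $n$ is at least of order $\sqrt Q/k$. For such $n$, the square of the running sum forces $\chi(1+\rho^j+\rho^{j'})$ to be close to $-1$ as well. That contradicts a bilinear character sum bound.

## IV. Linear Complexity Analysis

By (2), the period alone cannot give a lower bound above $2^{k-2}+1$. Theorem 4 determines when the linear complexity takes its largest possible value, which is almost twice as large.

**Theorem 4.** Let $k\ge3$ and define
$$\theta=\frac{f^*(\alpha)}{\alpha f'(\alpha)} .$$
Then $\theta\ne0$, and the generating polynomial of $\mathbf d^\gamma$ satisfies
$$d(X)\equiv\operatorname{Tr}(\gamma\theta)\,(1+X)^{k-2}\pmod{(1+X)^{k-1}} .$$

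*Proof:* See Appendix D.

The divisibility by $(1+X)^{k-2}$ is the upper bound of [4] and [7]. The new information is the coefficient, which gives Corollary 2 through (2).

**Corollary 2.** Exactly half of the sequences $\mathbf d^\gamma$ have linear complexity $2^{k-1}-k+2$, namely those with $\operatorname{Tr}(\gamma\theta)=1$. In particular, the SSG keystream has linear complexity $2^{k-1}-k+2$ if and only if
$$\operatorname{Tr}\left(\frac{f^*(\beta)^2}{\beta\,f'(\beta)^2}\right)=1. \tag{5}$$

**Remark 3.** Condition (5) can be tested with $O(k)$ field operations, without generating any keystream. When it holds, it also certifies the maximal period, for any $k\ge3$.

## V. Examples and Consequences

### A. Examples

Table II compares (5) with keystreams computed directly from Definition 1. Its first row is the exception found in [3].

**Table II. Small generators**

| $f$ | $T$ keystream bits | LC | $2^{k-1}-k+2$ | Trace in (5) |
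|---|---|---|---|---|
| $X^3+X+1$ | 1010 | 2 | 3 | 0 |
| $X^3+X^2+1$ | 1001 | 3 | 3 | 1 |
| $X^5+X^2+1$ | 0011101100110100 | 13 | 13 | 1 |

For a larger example, let $f=X^k+X+1$ be primitive with odd $k\ge5$. Then $f^*(\beta)=\beta+1+\beta^{-1}$ and $f'(\beta)=\beta^{-1}$. By Newton's identities, the trace in (5) is
$$\operatorname{Tr}(\beta^3)+\operatorname{Tr}(\beta)+\operatorname{Tr}(\beta^{-1})=0+0+1 .$$
Thus the SSG with $f=X^{127}+X+1$ has linear complexity exactly $2^{126}-125$. The lower bound of [3] for this generator is $2^{62}$.

### B. The S-OTS Cryptosystem

Suppose that one encryption consumes $c_s+c_p$ keystream bits and that the key is replaced after $\mathrm T_{\rm ref}$ encryptions. To avoid running through a full period, [2] requires $(c_s+c_p)\mathrm T_{\rm ref}<2^{\lfloor k/2\rfloor}$. For the key lengths $128$ and $256$ considered there, Theorem 3 replaces this by the sharp condition
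$$(c_s+c_p)\mathrm T_{\rm ref}\le2^{k-1}.$$
It also shows that the $2^{k-1}$ keys with $a_0=1$ generate pairwise distinct keystreams, since they generate the $T$ shifts of $\mathbf d^\beta$.

These guarantees do not justify treating the keystream bits as independent. By (4), every sum of consecutive symbols $b_m$ has absolute value at most $|\ell(\beta)|$. For $X^{127}+X+1$ this bound is $63$, so the keystream is easily distinguished from independent signs despite its maximal linear complexity. A designer should therefore check both (5) and the size of $|\ell(\beta)|$.

## VI. Conclusion

We proved that the SSG has maximal period for every primitive polynomial of degree at least $112$. We also proved that the resulting linear complexity bound is stable for almost all polynomials, and we characterized equality in Blackburn's bound for every degree. For $20\le k\le111$, our results leave the period undecided only for polynomials that both fail (5) and satisfy $|\ell(\beta)|\le2\eta P$. We have not determined the exact linear complexity when (5) fails.

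## Appendix

### A. Proof of Lemma 1

Let $\widehat F(r)=\sum_{i=0}^{P-1}F(\alpha^i)\mathbf e(-ri/P)$. A shift of the index gives $\widehat F(r)=G_r\sum_yc_y\chi^r(y)$. By (1) and the orthogonality of additive characters,
$$|\widehat F(r)|\le\sqrt Q\|c\|_1,\qquad\sum_iF(\alpha^i)^2\le Q\|c\|_2^2. \tag{6}$$

The sequence $m_i/T-i/P$ has period $P$. Write it as $\mu+\phi_i$, where $\mu$ is its mean and $\phi_i=\sum_{r=1}^{P-1}\widehat\phi_r\mathbf e(ri/P)$. Since
$$\phi_{i+1}-\phi_i=\frac{1-\psi(\alpha^i)}Q-\frac1P,$$
we have $\widehat\phi_r(\mathbf e(r/P)-1)=-G_r/(PQ)$, and hence
$$|\widehat\phi_r|=\frac{\csc(\pi r/P)}{2P\sqrt Q}.$$
By convexity,
$$\sum_{r=1}^{P-1}\csc\frac{\pi r}P\le\int_{1/2}^{P-1/2}\csc\frac{\pi t}P\,dt=\frac{2P}\pi\ln\cot\frac\pi{4P}\le\frac{2P\Lambda}\pi .$$
Together with $\sum_{r=1}^{P-1}\csc^2(\pi r/P)=(P^2-1)/3$ and Parseval's identity, this yields
$$\max_i|\phi_i|\le\sum_r|\widehat\phi_r|\le\frac\Lambda{\pi\sqrt Q},\qquad\sum_i\phi_i^2\le\frac1{12}. \tag{7}$$

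The first sum in the lemma equals $\mathbf e(-h\mu)\sum_iF(\alpha^i)\mathbf e(-hi/P)\mathbf e(-h\phi_i)$. Expand
$$\mathbf e(-h\phi_i)=1-2\pi\mathrm ih\phi_i+E_i,\qquad|E_i|\le2\pi^2h^2\phi_i^2 .$$
The constant term gives the main term, with $\lambda_h=\mathbf e(-h\mu)G_h/\sqrt Q$. By (6) and (7), the linear term contributes at most
$$2\pi h\sum_r|\widehat\phi_r||\widehat F(h-r)|\le2\Lambda h\|c\|_1 .$$
By the Cauchy–Schwarz inequality, the remainder contributes at most
$$2\pi^2h^2\cdot\frac\Lambda{\pi\sqrt Q}\cdot\frac1{\sqrt{12}}\cdot\sqrt Q\|c\|_2\le2\Lambda h^2\|c\|_2 .\qquad∎$$

### B. Proof of Theorem 2

If $|\ell(\beta)|\ge2Q^{1-\varepsilon}$, Theorem 1 gives $\Delta\ge2Q^{1/2-\varepsilon}-2\Lambda\ge Q^{1/2-\varepsilon}$ for large $k$. Otherwise $\beta$ lies in
$$\mathcal E=\{\beta\text{ primitive}:\ 1+\beta=\beta^t\text{ for some }|t|\le L\},\qquad L=5Q^{1-\varepsilon}.$$
Every primitive polynomial has $k$ roots, so it suffices to bound $|\mathcal E|/\varphi(P)$, where $\varphi$ is Euler's function. Implied constants below depend only on $\varepsilon$.

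Put $r=\lceil4/\varepsilon\rceil$ and $Y=Q^{\varepsilon/(4r+12)}$. Let $\mathcal P$ be the set of odd primes $p\le Y$ that do not divide $P$. As $P$ has at most $k$ prime factors, we have $\varphi(P)\ge P/(k+1)$, and $|\mathcal P|\ge\sqrt Y$ for large $k$.

Fix distinct $p_1,\ldots,p_r\in\mathcal P$, and suppose that $\beta^{p_j}\in\mathcal E$ for all $j$. Then $1+\beta^{p_j}=\beta^{t_j}$ with $|t_j|\le YL$. Let $B=\lceil((r+1)YL)^{1/r}\rceil$. On the $(B+1)^{r+1}$ vectors $v\in\{0,\ldots,B\}^{r+1}$, the form $v_0+\sum_jv_jt_j$ takes at most $(r+1)BYL+1$ values, so two of the values coincide. The difference of the two vectors is a nonzero $v$ with $|v_j|\le B$ and
$$\beta^{v_0}\prod_{j=1}^r(1+\beta^{p_j})^{v_j}=1 .$$

The rational function $X^{v_0}\prod_j(1+X^{p_j})^{v_j}$ is not $1$. Indeed, a primitive $p_j$-th root of unity is a zero of the $j$-th binomial only, and $0$ is a zero of none of them. Each $v$ therefore allows at most $(r+1)YB$ values of $\beta$.

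Now sum over $v$ and over the at most $Y^r$ choices of primes. The number of primitive $\beta$ with $\beta^p\in\mathcal E$ for at least $r$ primes $p\in\mathcal P$ is at most
$$Y^r(2B+1)^{r+1}(r+1)YB=O\big(Y^{r+3}L^{1+2/r}\big)=O\big(Q^{1-\varepsilon/4}\big).$$
For each $p\in\mathcal P$, the map $\beta\mapsto\beta^p$ permutes the primitive elements. Counting the pairs $(\beta,p)$ with $\beta^p\in\mathcal E$ gives
$$|\mathcal E||\mathcal P|\le r\varphi(P)+|\mathcal P|\cdot O(Q^{1-\varepsilon/4}).$$
Thus $|\mathcal E|/\varphi(P)=O(Y^{-1/2}+kQ^{-\varepsilon/4})$, which is exponentially small in $k$. ∎

### C. Proof of Theorem 3

Suppose that $k\ge112$ and that $\mathbf d^\beta$ has period $T/2$. We use the notation of (3). Both $\sqrt\eta$ and $\Lambda^2\sqrt\eta$ decrease with $k$, and their values at $k=112$ give
$$\sqrt\eta<3.3\cdot10^{-8},\qquad\Lambda^2\sqrt\eta<2.1\cdot10^{-4}. \tag{8}$$
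By Corollary 1,
$$n\le2\eta P,\qquad\eta\sqrt n\le\sqrt{2\eta\Lambda^2}<10^{-5}. \tag{9}$$

Call $F$ *admissible* if $F(\alpha^i)=u(\alpha^i)g(m_i)$ for some real sequence $g$ of period $T/2$. For odd $h$, the first sum in Lemma 1 is then $\sum_{m<T}g(m)\mathbf e(-hm/T)=0$. So an admissible $F(x)=\sum_{y\ne0}c_y\psi(yx)$ satisfies
$$\Big|\sum_yc_y\chi^h(y)\Big|\le2\eta\big(h\|c\|_1+h^2\|c\|_2\big)\qquad(h\text{ odd},\ 1\le h<P). \tag{10}$$

Taking $i=P$ in (4) shows that $\sum_{t<T}b_t=0$. The sum over a half period then vanishes too, so $w$ has period $T/2$. Hence $u$, $uW$ and $uW^2$ are admissible.

Since $\beta=\alpha^T$, we have $\chi(\beta)=-\mathbf e(1/(2P))$. For $j\in J$ and odd $h\ge1$, it follows from (9) that
$$|1+\chi^h(\rho^j)|\le4\pi h\eta. \tag{11}$$
We will repeatedly use the identity $1\pm\operatorname{Re}z=\frac12|1\pm z|^2$ for $|z|=1$.

*Step 1: The running sum.* For odd $h$, define
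$$V_h=\sum_{j\in J}\big(1+\operatorname{Re}\chi^h(1+\rho^j)\big).$$
The admissible function
$$2u(x)W(x)=\sum_{j\in J}\big[\psi(\rho^jx)-\psi((1+\rho^j)x)\big]$$
has no constant term and at most $2n$ nonzero coefficients, each equal to $\pm1$. By (10) and (11),
$$V_h\le4\eta hn+2\sqrt2\,\eta h^2\sqrt n+80\eta^2h^2n. \tag{12}$$
In view of (9), this gives
$$V_h\le7\eta hn\qquad\text{for odd }h\le\sqrt n. \tag{13}$$

Write $2n=2^aj_0$ with $j_0$ odd, so that $j_0\in J$ and $1\le a\le k-1$. The definition of $\ell$ gives
$$(1+\rho^{j_0})^{2^a}=1+\alpha^\ell=\beta^{-1},$$
and hence $1+\rho^{j_0}=\alpha^{-2^{k-a-1}}$. As $2^{k-a-1}/P\le\frac14+\frac1{4P}$, the real part of $\chi(1+\rho^{j_0})$ is at least $-\pi/(2P)$. All terms of $V_1$ are nonnegative, so $V_1\ge0.999$. Now (9) and (12) imply
$$n\ge0.24/\eta. \tag{14}$$

*Step 2: Sums of two powers.* We next bound
$$D=\sum_{\substack{j,j'\in J\\ j\ne j'}}\big(1+\operatorname{Re}\chi(\rho^j+\rho^{j'})\big).$$
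Let $H$ be a power of two with $\frac18\le H\sqrt\eta\le\frac14$. Then $H\le\sqrt n$ by (14). At most $n^2/H$ pairs have a difference divisible by $2H$, and each contributes at most $2$.

Every other pair has $|j-j'|=2^as$ with $s\in J$ and $2\le2^a\le H$. Put $z_s=\chi(1+\rho^s)$, so that $\chi(1+\rho^{2^as})=z_s^{2^a}$. By (11), such a pair contributes at most $1-\operatorname{Re}z_s^{2^a}+13\eta$. For $|z|=1$, we have
$$|1-z^{2^a}|\le|1+z^{2^a-1}|+|1+z| .$$
Squaring this and using (13), we obtain
$$\sum_{s\in J}\big(1-\operatorname{Re}z_s^{2^a}\big)\le2(V_{2^a-1}+V_1)\le14\cdot2^a\eta n .$$
Each value of $|j-j'|$ occurs for at most $2n$ ordered pairs. Summing over $a$ yields
$$D\le\Big(56H\eta+\frac2H+13\eta\Big)n^2\le(23\sqrt\eta+13\eta)\,n^2. \tag{15}$$

*Step 3: The square of the running sum.* Define
$$D'=\sum_{j,j'\in J}\big(1+\operatorname{Re}\chi(1+\rho^j+\rho^{j'})\big),$$
and consider the admissible function
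$$2u(x)(W(x)^2-n)=\sum_{j\ne j'}\big[\psi((\rho^j+\rho^{j'})x)-\psi((1+\rho^j+\rho^{j'})x)\big].$$
At most $n$ ordered pairs have $\rho^j+\rho^{j'}=1$. Each of them contributes $-2u(x)$, so deleting them preserves admissibility. What remains has no constant term and satisfies $\|c\|_2\le\|c\|_1\le2n^2$.

By (10) with $h=1$, the retained pairs contribute at most $D+8\eta n^2$ to $D'$. The deleted pairs and the diagonal contribute at most $3n$, and $3n\le13\eta n^2$ by (14). With (8) and (15), this gives
$$D'\le(23\sqrt\eta+34\eta)\,n^2\le24\sqrt\eta\,n^2. \tag{16}$$

*Step 4: A lower bound on $D'$.* Let $M=\lceil n/2\rceil$ and
$$\mathcal X=\{\rho^{-2i}:0\le i<M\},\qquad\mathcal Y=\{\rho^{2i+1}:0\le i<M\}.$$
For $x\in\mathcal X$ and $y\in\mathcal Y$, the ratio $y/x$ equals $\rho^j$ for some $j\in J$. Since the terms of $D'$ are nonnegative,
$$\sum_{x\in\mathcal X}\ \sum_{y,y'\in\mathcal Y}\Big(1+\operatorname{Re}\big[\overline{\chi(x)}\,\chi(x+y+y')\big]\Big)\le MD'. \tag{17}$$

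We draw two conclusions from (17). First, (16) gives $MD'\le96\sqrt\eta M^3$. Hence the sum $Z=\sum_{x,y,y'}\overline{\chi(x)}\chi(x+y+y')$ satisfies
$$|Z|\ge0.99M^3 .$$
Second, let $R$ be the number of solutions of $x+y=x'+y'$ with $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y$. Distinct solutions give distinct triples $(x,y,y')$. By (9), each such triple contributes $1+\operatorname{Re}\chi(x'/x)\ge1.99$ to (17). Hence
$$R\le MD'/1.99 .$$

By (1), the additive Fourier transform of $\chi$ has modulus at most $\sqrt Q$. Parseval's identity then gives the classical bilinear bound
$$\Big|\sum_{s,t\in\mathbb F}A(s)B(t)\chi(s+t)\Big|\le\sqrt Q\,\|A\|_2\|B\|_2 .$$
Take $A(s)=\sum_{x+y=s}\overline{\chi(x)}$, for which $\|A\|_2^2\le R$, and let $B$ be the indicator of $\mathcal Y$. We get
$$0.98M^6\le|Z|^2\le QRM\le QM^2D'/1.99,$$
and therefore $D'\ge n^4/(10Q)$.

Combining this with (14) and (16), we find
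$$24\sqrt\eta\ge\frac{n^2}{10Q}\ge\frac{0.0576}{10\Lambda^2}.$$
So $\Lambda^2\sqrt\eta\ge2.4\cdot10^{-4}$, which contradicts (8). The least period divides $T$ but not $T/2$, and hence equals $T$. The bound on the linear complexity follows from (2). ∎

### D. Proof of Theorem 4

We work in $\mathbb F[X]/(X^T+1)=\mathbb F[\xi]/(\xi^T)$, where $\xi=1+X$. Put $\alpha_r=\alpha^{2^r}$ for $0\le r<k$. For a residue $\nu$ modulo $P$, define
$$C_\nu=\sum_{i=0}^{P-1}\alpha^{-\nu i}X^{m_i}.$$
The summand has period $P$ in $i$. Moreover, $X^{m_{i+1}}=X^{m_i}(1+\xi\operatorname{Tr}(\alpha^i))$ and $\operatorname{Tr}(\alpha^i)=\sum_r\alpha^{2^ri}$. Shifting $i$ by one therefore gives
$$(1+\alpha^\nu)\,C_\nu=\xi\sum_{r=0}^{k-1}C_{\nu-2^r}. \tag{18}$$

*Step 1: Leading coefficients.* Each residue is uniquely of the form $\nu=\sum_{r\in S(\nu)}2^r$ with $S(\nu)$ a proper subset of $\{0,\ldots,k-1\}$. Let $\nu\ne0$. If $r\in S(\nu)$, subtracting $2^r$ removes $r$ from $S(\nu)$. If $r\notin S(\nu)$, the subtraction borrows cyclically, removing one element and inserting at least one. In that case $|S(\nu-2^r)|\ge|S(\nu)|$.

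As $1+\alpha^\nu\ne0$ for $\nu\ne0$, induction on $t$ in (18) shows that $\xi^t$ divides $C_\nu$ whenever $|S(\nu)|\ge t$. For $S=S(\nu)$, let $\kappa(S)$ be the coefficient of $\xi^{|S|}$ in $C_\nu$. Then $\kappa(\emptyset)=1$, because $P$ is odd. For $S\ne\emptyset$, (18) gives
$$\Big(1+\prod_{r\in S}\alpha_r\Big)\kappa(S)=\sum_{r\in S}\kappa(S\setminus\{r\}). \tag{19}$$

*Step 2: Solving the recursion.* For any $S\subseteq\{0,\ldots,k-1\}$, define
$$K(S)=\prod_{r\in S}\frac1{1+\alpha_r}\prod_{\substack{r,s\in S\\ r<s}}\frac{\alpha_r+\alpha_s}{1+\alpha_r\alpha_s}.$$
Up to the Vandermonde factor, this is the product in Littlewood's formula for the sum of all Schur functions [11, Sec. I.5]. Since $k\ge3$, every factor is defined and nonzero.

Consider the rational function
$$\Psi(z)=\frac1{1+z}\prod_{s\in S}\frac{1+\alpha_sz}{z+\alpha_s}.$$
Its poles are simple. Its residue at $1$ is $1$, and its residue at $\alpha_r$, for $r\in S$, is
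$$(1+\alpha_r)\prod_{s\in S\setminus\{r\}}\frac{1+\alpha_r\alpha_s}{\alpha_r+\alpha_s}=\frac{K(S\setminus\{r\})}{K(S)}. \tag{20}$$
By partial fractions, these residues add up to the value of $z\Psi(z)$ at infinity, which is $\prod_{s\in S}\alpha_s$. Thus $K$ satisfies (19), and $\kappa(S)=K(S)$ for every proper subset $S$.

*Step 3: The keystream.* Let
$$A(X)=\sum_{i=0}^{P-1}\operatorname{Tr}(\alpha^i)\,\alpha^iX^{m_i}=\sum_{r=0}^{k-1}C_{-1-2^r},$$
and let $S_0=S(-1)=\{1,\ldots,k-1\}$. By Step 1 and (19),
$$A(X)\equiv(1+\alpha^{-1})K(S_0)\,\xi^{k-2}\pmod{\xi^{k-1}}.$$
The element $K(\{0,\ldots,k-1\})$ is nonzero and is fixed by the Frobenius map, so it equals $1$. Apply (20) to the full set with $r=0$. Since $f^*(\alpha)=\prod_{s=0}^{k-1}(1+\alpha\alpha_s)$ and $f'(\alpha)=\prod_{s=1}^{k-1}(\alpha+\alpha_s)$, we get
$$K(S_0)=\frac{f^*(\alpha)}{(1+\alpha)f'(\alpha)}.$$
Hence $A(X)\equiv\theta\,\xi^{k-2}\pmod{\xi^{k-1}}$, and $\theta\ne0$.

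Finally, $d(X)$ is obtained by applying $x\mapsto\operatorname{Tr}(\gamma x)$ to the coefficients of $A(X)$. This map is $\mathbb F_2$-linear, so it may equally be applied in the basis of powers of $\xi$. The theorem follows. ∎
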